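# How to outwalk a gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that seeks an $\varepsilon$-stationary point of a smooth function on $[0,1]^d$ is usually charged for its queries. We charge it instead for the distance it travels between them. For gradient flow the classical guarantee is then $O(1/\varepsilon)$. We determine the optimal rate in every fixed dimension $d\ge2$. It is $\Theta(\varepsilon^{-\frac{d-2}{d}})$ for deterministic algorithms, and $\varepsilon^{-\frac{d-2}{d+2}}$ for randomized ones, up to a factor smaller than $\log(1/\varepsilon)$. With $p$ Lipschitz derivatives the exponents become $\frac{d-2}{d+p-1}$ and $\frac{d-2}{d+2p}$. The lower bounds allow the function to be observed continuously along the way, so they also apply to continuous-time methods. The randomized rate is attained by a new algorithm, *sweep and fence*, whose analysis rests on a projection estimate from geometric measure theory.

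## 1 Introduction

Take a smooth non-convex function of bounded range and follow its gradient flow. Until the flow meets an $\varepsilon$-stationary point, the function drops by at least $\varepsilon$ per unit of length, so the trip has length $O(1/\varepsilon)$. Cutting it into steps of length $\varepsilon$ gives the $O(1/\varepsilon^2)$ query bound of gradient descent, which cannot be improved in high dimension [CDHS20].

On a cube of fixed dimension fewer queries suffice, as Vavasis first showed [Vav93]. Bubeck and Mikulincer [BM20] introduced *gradient flow trapping* and *cut and flow*, which confine the flow by querying nets on hyperplanes. Hollender and Zampetakis [HZ23] sharpened trapping to the optimal deterministic planar rate $\varepsilon^{-1/2}$, and Zhou, Sugiyama and Suzuki [ZSS26] extended it to higher smoothness. The query complexity is now largely understood. Ou, Paudice and Wang [OPW26] determine the randomized exponent for $d\ge3$, and show that cut and flow has the best deterministic exponent for $d\ge4$. Sun and Bao [SB26] treat Lipschitz Hessians.

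These methods gain by querying far from the flow, and the query model lets them move there for free. A probe that measures a physical field, or an experiment whose parameters can only be varied at bounded speed, has to walk along every net it queries. This suggests a different question: **how far must one walk to reach a stationary point?** Length is also a natural cost for continuous-time methods, since it is unaffected by changes of time.

We have not found this question in the literature. The length of gradient descent itself has been studied under convexity or Łojasiewicz-type assumptions [GBR21], whereas we ask about the best possible walk. Query bounds do not give the answer, because a short walk can contain arbitrarily many queries.

### 1.1 The travel model

Fix integers $d\ge2$ and $p\ge1$, and let $Q=[0,1]^d$. All implicit constants depend only on $d$ and $p$, and $\varepsilon$ is small. Let $\mathcal F_p$ be the class of functions $f:Q\to\mathbb R$ whose derivatives $\nabla f,\dots,\nabla^pf$ are $1$-Lipschitz. The setting of [BM20] is $p=1$. A point $x\in Q$ is *$\varepsilon$-stationary* if
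$$\langle\nabla f(x),y-x\rangle\ge-\varepsilon|y-x|\qquad\text{for all }y\in Q.$$

An algorithm adaptively queries points $x_0=0,x_1,\dots,x_T$ of $Q$, and receives $f$ and $\nabla f$ at each of them. It succeeds if $x_T$ is $\varepsilon$-stationary. Its *walk* is the polygonal line through these points, and its *travel* is $\sum_t|x_t-x_{t-1}|$.

We write $L_{\rm det}(\varepsilon)$ for the optimal worst-case travel of a deterministic algorithm that succeeds on all of $\mathcal F_p$. We write $L_{\rm rand}(\varepsilon)$ for the optimal worst-case expected travel of a randomized algorithm that succeeds with probability at least $2/3$ on each $f\in\mathcal F_p$.

Our lower bounds use only the following property, for each value of the random seed.

> **Locality.** If $g=f$ on a neighborhood of the first $t$ units of length of the walk on $f$, then the walk on $g$ has the same first $t$ units.

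They therefore hold as well for walks that observe all derivatives of $f$ at every point they pass.

### 1.2 Travel bounds

**Theorem 1.** $L_{\rm det}(\varepsilon)=\Theta\big(\varepsilon^{-\frac{d-2}{d+p-1}}\big)$.

**Theorem 2.** There are constants $c,C>0$ such that
$$c\,\varepsilon^{-\frac{d-2}{d+2p}}\ \le\ L_{\rm rand}(\varepsilon)\ \le\ C\,\varepsilon^{-\frac{d-2}{d+2p}}\,\log^{\frac{2p+2}{d+2p}}(1/\varepsilon).$$
The upper bound is attained by an algorithm that always succeeds.

Thus a walk of bounded length achieves any prescribed accuracy in the plane, and in no higher dimension. From dimension three on, randomization saves a polynomial factor. For $d=3$ and $p=1$ the two rates are $\varepsilon^{-1/3}$ and $\varepsilon^{-1/5}$, while touring the first net of either algorithm of [BM20] already costs $\varepsilon^{-1/2}$. For every $p$ both exponents tend to $1$ as $d\to\infty$. So no finite order of smoothness improves the dimension-free exponent of gradient flow, in contrast with the query model [CDHS20].

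Theorem 2 also gives an exact meaning to a heuristic of [BM20, Section 6.3], which proposes hiding a path made of $\varepsilon^{-d/(d+2)}$ cells of side $\varepsilon^{2/(d+2)}$. By [OPW26], the number of cells underestimates the query complexity for all $d\ge3$. The *length* of that path, however, is the randomized travel rate for $p=1$.

### 1.3 Paper organization

Section 2 describes two basic moves. As a warm-up, Section 3 obtains the upper bound of Theorem 1 by retuning cut and flow. Section 4 explains informally why random sampling is harder on foot, and Section 5 gives the randomized algorithm. Section 6 proves both lower bounds, and Section 7 lists open problems.

## 2 Two basic moves

A *dyadic cube* is a closed cube obtained from $Q$ by repeated subdivision into $2^d$ equal parts. Once a dyadic length $\delta$ is chosen, the dyadic cubes of side $\delta$ are called *cells*. The two lemmas of this section are standard estimates, restated in terms of length.

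**Lemma 1 (inspection).** There is a constant $A>0$ such that $O(1)$ queries inside a cell $\omega$ produce a point $v(\omega)\in\omega$ whose value $\varphi(\omega):=f(v(\omega))$ satisfies
$$\varphi(\omega)\le\min_\omega f+A\delta^{p+1}.$$

*Proof.* Interpolate $f$ on the regular grid of $(p+1)^d$ points of $\omega$ by a polynomial of degree at most $p$ in each variable. The norm of the interpolation operator on $C(\omega)$ does not depend on $\delta$. The operator fixes the degree $p$ Taylor polynomial of $f$ at the center, which is within $O(\delta^{p+1})$ of $f$ on $\omega$. Hence so is the interpolant. Let $v(\omega)$ minimize the interpolant on $\omega$, with ties broken by a fixed rule, and query it. ∎

A family of $M$ cells with connected union can be inspected along a closed tour of length $O(M\delta)$, by going around a spanning tree.

**Lemma 2 (descent).** Given $x\in Q$ and $\Delta>0$, one can walk from $x$ inside $\{f\le f(x)\}$ until one of two things happens. Either one reaches a point of value at most $f(x)-\Delta$, having traveled at most $4\Delta/\varepsilon$. Or one stops at an $\varepsilon$-stationary point, having traveled at most $4\Delta/\varepsilon$ plus a final step of length at most $\varepsilon/2$.

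*Proof.* Let $x^+$ be the projection of $x-\nabla f(x)$ on $Q$, and let $s=|x^+-x|$. For all $y\in Q$,
$$\langle\nabla f(x),y-x^+\rangle\ge\langle x-x^+,y-x^+\rangle .$$
Since $|\nabla f(x^+)-\nabla f(x)|\le s$, the point $x^+$ is $2s$-stationary. Taking $y=x$ and using smoothness gives
$$f(x+t(x^+-x))\le f(x)-ts^2/2\qquad(0\le t\le1).\tag{1}$$
If $s\le\varepsilon/2$, go to $x^+$ and stop. Otherwise walk to $x^+$ and repeat. By (1), during these longer steps the decrease is always at least $\varepsilon/4$ times the distance covered. Interrupt the walk when that distance reaches $4\Delta/\varepsilon$. ∎

We call this *descending by $\Delta$*. Whenever a descent stops at an $\varepsilon$-stationary point, the whole algorithm stops.

A *trap* is a pair $(D,x)$, where $D$ is a dyadic cube, $x\in D$, and $f>f(x)$ on the boundary of $D$ relative to $Q$. This is essentially property $P_0$ of [BM20]. A path in $\{f\le f(x)\}$ that starts in $D$ cannot leave $D$. Note that $(Q,0)$ is a trap.

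## 3 Cut and flow on foot

The next algorithm is cut and flow with a different mesh. As in [OPW26], we use projected steps and sum the costs over the shrinking cubes. Put $\alpha=\frac{d-2}{d+p-1}$.

**Lemma 3.** From a trap $(D,x)$ of side $r$, a deterministic algorithm reaches an $\varepsilon$-stationary point with travel $O\big(r+r^{(d-1)(1-\alpha)}\varepsilon^{-\alpha}\big)$.

*Proof.* Let $\delta$ be the largest dyadic length not exceeding $\min\{r/2,(\varepsilon r^{d-1})^{1/(d+p-1)}\}$. Inspect the $O((r/\delta)^{d-1})$ cells of $D$ that meet one of its $d$ bisecting hyperplanes. Move to the best point among $x$ and the points $v(\omega)$, and descend by $2A\delta^{p+1}$.

The resulting point $x'$ lies in $D$. By Lemma 1, its value is smaller than every value on the bisecting hyperplanes within $D$. So $x'$ and the dyadic cube of side $r/2$ containing it form a trap.

Our choice of $\delta$ gives $\delta^{p+1}/\varepsilon\le r^{d-1}/\delta^{d-2}$. The cost of this round is therefore
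$$O(r^{d-1}/\delta^{d-2})=O\big(r+r^{(d-1)(1-\alpha)}\varepsilon^{-\alpha}\big).$$
Repeat until the trap has diameter at most $\varepsilon/2$. Both terms decrease geometrically along the rounds. By (1), one more projected step stays in the trap, so it has length at most $\varepsilon/2$ and ends at an $\varepsilon$-stationary point. If a descent stops earlier, its final step also lies in $D$ and costs $O(r)$. ∎

The case $r=1$ is the upper bound of Theorem 1. We will also use a second form of the bound. Since $(d-2)(1-\alpha)=(p+1)\alpha$, the term $r^{(d-1)(1-\alpha)}\varepsilon^{-\alpha}$ is a weighted geometric mean of $r^{d-1}/\delta^{d-2}$ and $\delta^{p+1}/\varepsilon$. Hence, for every $\delta\le r$, the travel in Lemma 3 is
$$O\big(r^{d-1}/\delta^{d-2}+\delta^{p+1}/\varepsilon\big).\tag{2}$$

## 4 From sampling to sweeping

Randomized local search traditionally starts from the best of many random points [Ald83]. For stationary points, [OPW26] and [SB26] sample a grid, descend a little, and then explore a connected component of the part of the grid that lies below the best sample. That part is small, since the sample missed it.

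On foot, independent samples waste the trip from one to the next. It is better to inspect every cell along a few random lines. But the conclusion is then weaker: a set missed by random lines has small *shadows*, and may still contain many cells. A solid block of $m^d$ cells has shadows of only about $m^{d-1}$ cells, and we cannot afford to explore it.

We can afford to walk around it, and its boundary is all that a trap needs. We will therefore explore cell by cell, but give up on the inside of any cube of side $m\delta$ once $m^{d-1}$ of its cells have been explored. This rule pays for the tour of the cube's boundary. It also keeps the explored cells spread out at every scale, which forces their shadows to be large.

## 5 Sweep and fence

Fix a power of two $n\ge2$ and an integer $k\ge1$. Put $\delta=1/n$ and $\Delta=2A\delta^{p+1}$. A family of cells is *sparse* if every dyadic cube of side $m\delta$, for $m=1,2,4,\dots,n$, contains at most $m^{d-1}$ of them.

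A *random line* has a uniformly distributed direction $u$. Its offset from the center of $Q$ is uniform in the ball of radius $\sqrt d$ of $u^\perp$.

The algorithm has three stages.

1. **Sweep.** Inspect the cell at the origin and all cells met by $k$ independent random lines. Let $\theta$ be the smallest value $\varphi(\omega)$ found. Go to the corresponding point $v(\omega)$ and descend by $\Delta$, reaching a point $x$.
2. **Fence.** Build a trap by the procedure of Section 5.3.
3. **Finish.** Apply Lemma 3 to this trap.

Call a cell $\omega$, inspected or not, *low* if $\varphi(\omega)<\theta$. Since $f(x)\le\theta-\Delta$, Lemma 1 shows that
$$\text{every cell that meets }\{f\le f(x)\}\text{ is low.}\tag{3}$$
The first two stages have the following guarantees.

**Lemma 4.** Let $M^*$ be the largest size of a sparse family of low cells. Then $\mathbb E M^*=O(n^{d-1}\log n/k)$.

**Lemma 5.** The fence stage builds a sparse family $S$ of low cells and travels $O(1+\delta|S|\log n+\Delta/\varepsilon)$. Unless it stops at an $\varepsilon$-stationary point, it returns a trap of side $m\delta$ with $1\le m^{d-1}\le|S|$.

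### 5.1 Travel analysis

*Proof of the upper bound in Theorem 2.* Each line meets $O(n)$ cells, so the sweep costs $O(k+\Delta/\varepsilon)$. By Lemma 5 and (2), the last stage costs $O(\delta|S|+\Delta/\varepsilon)$. Since $|S|\le M^*$, Lemma 4 bounds the expected total travel by
$$O\left(k+\frac{n^{d-2}\log^2n}{k}+\frac1{\varepsilon n^{p+1}}\right).$$
Take $k=\lceil n^{(d-2)/2}\log n\rceil$, with $n$ within a factor two of $(\varepsilon\log(1/\varepsilon))^{-2/(d+2p)}$. All three terms then have the claimed order. ∎

### 5.2 Sweeping

The first half of the proof is a discrete form of the energy method for projections; see [Kau68] and [Mat95, Chapter 9].

*Proof of Lemma 4.* Fix a sparse family of $M\ge1$ cells, and let $Y$ be the number of them met by one random line. Conditionally on its direction, the line meets a given cell with probability $\Theta(\delta^{d-1})$. So $\mathbb EY=\Theta(M\delta^{d-1})$.

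Suppose two cells have centers at distance $s\ge\delta$. A line meeting both makes an angle $O(\delta/s)$ with the line through the centers. It therefore meets both with probability $O(\delta^{d-1}(\delta/s)^{d-1})$. By sparsity, only $O(2^{i(d-1)})$ centers lie within distance $2^i\delta$ of a given one. Summing over the $O(\log n)$ dyadic ranges of $s$ gives $\mathbb EY^2=O(M\delta^{d-1}\log n)$. By Cauchy–Schwarz,
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{cM\delta^{d-1}}{\log n}.\tag{4}$$

For each $M$ for which sparse families of size $M$ exist, let $S_M$ be one that minimizes $\max_{\omega\in S_M}\varphi(\omega)$. It depends on $f$ but not on the lines. Subfamilies of sparse families are sparse. So if $M^*\ge M$, then all cells of $S_M$ are low, and all $k$ lines have missed $S_M$. By (4),
$$\mathbb P(M^*\ge M)\le\exp(-ckM\delta^{d-1}/\log n).$$
Summing over $M\ge1$ proves the lemma. ∎

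### 5.3 Fencing

We maintain a family $S$ of cells, initially empty. A dyadic cube of side $m\delta$ is *full* if it contains at least $m^{d-1}$ cells of $S$. In particular, each cell of $S$ is full. The following recursive procedure starts and ends in the cell $\omega$.

> **Explore($\omega$).** Add $\omega$ to $S$, and let $D$ be the largest full cube containing $\omega$. Make a closed tour through all cells that meet $\partial D$. Inspect each cell $\omega'$ of the tour. If $\omega'$ is low and is not contained in a currently full cube, run Explore($\omega'$) before continuing.

The fence stage runs Explore on a cell containing $x$, which is low by (3). It then moves to the best point among $x$ and the points $v(\omega')$ found on the tours, and descends by $\Delta$ to a point $x'$. It returns $x'$ together with a maximal full cube containing it.

*Proof of Lemma 5.* A cell is added only when no cube containing it is full. Hence $S$ stays sparse, the recursion terminates, and different calls tour different cubes.

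Apart from its recursive calls, a call that tours a cube of side $m\delta$ costs $O(m\delta+m^{d-1}\delta)=O(m^{d-1}\delta)$. At the end there are at most $|S|/m^{d-1}$ full cubes of that side. Summing over the $1+\log_2n$ possible sides gives $O(\delta|S|\log n)$. The last move and the descent add $O(1+\Delta/\varepsilon)$.

Let $U$ be the union of the full cubes at the end. Every low cell inspected on a tour is contained in $U$. Every maximal full cube was toured, by the call that made it full.

Let $y$ be a point of the boundary of $U$ relative to $Q$. It lies on the boundary of a maximal full cube, and also in a cell not contained in $U$. That cell was inspected, so it is not low. By (3), $f(y)>f(x)$.

The final descent starts in $U$, at a value at most $f(x)$. Indeed, if it starts at some $v(\omega')$, then $\omega'$ is low by (3). So the descent stays in $U$, and $x'$ lies in a maximal full cube $D$, of side $m\delta$ say. The cells of its tour cover $\partial D$, so Lemma 1 gives
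$$f(x')\le\min_{\partial D}f+A\delta^{p+1}-\Delta<\min_{\partial D}f.$$
Thus $(D,x')$ is a trap, and $m^{d-1}\le|S|$ because $D$ is full. ∎

## 6 Lower bounds

For $d=2$ both lower bounds are constants. They follow by taking $f$ to be minus the first coordinate. Assume from now on that $d\ge3$.

Following [Vav93] and [BM20], we hide the stationary points at the end of a narrow groove. Their grooves are monotone in every coordinate and so have bounded length. Ours is monotone in one direction only, and climbs very slowly, like the ramp of a parking garage.

### 6.1 A reduction to routes

Let $e=(1,\dots,1)/\sqrt d$. Call $z(x)=\langle e,x\rangle$ the *height* of $x$, and $y(x)=x-z(x)e\in e^\perp$ its *horizontal position*. Let $q_0$ be the center of $Q$. It has height $z_0=\sqrt d/2$ and horizontal position $y_0=0$.

Let $0<w\le1/100$ and $0<\sigma\le1$. A *route* of width $w$ and slope $\sigma$ is a polygonal line whose first edge is $E_0=[-e,q_0]$, whose later vertices lie in $[1/4,3/4]^d$, and which satisfies:

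* **(R1)** Each edge has length at least $w$, and its unit direction $u$ satisfies $\langle u,e\rangle\ge\sigma$.
* **(R2)** The directions of consecutive edges have nonnegative inner product.
* **(R3)** Non-consecutive edges are at distance at least $w$.

Its last vertex is its *tip*.

**Lemma 6.** There is a constant $c_0>0$ for which the following holds. Given $w$ and $\sigma$, one can assign to each route $P$ a function $f_P\in\mathcal F_p$ such that:

(a) If $\varepsilon\le c_0\sigma w^{p+1}$, every $\varepsilon$-stationary point of $f_P$ is at distance less than $w/2$ from the tip.

(b) If the route $P'$ is obtained by appending edges to $P$, then $f_{P'}=f_P$ near every point at distance at least $w/2$ from the appended edges.

*Proof.* **Rounding the corners.** Put $\rho=w/8$ and $r=\rho/20$. Fix a $C^\infty$ function $\psi$ with $0\le\psi''\le1$ and $\psi(s)=\max(s,0)$ for $|s|\ge1$. Parametrize $P$ by length. At an inner vertex $v$, reached at time $s_v$ with incoming and outgoing directions $u$ and $u'$, replace the polygon by
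$$\gamma(s_v+s)=v+su+\rho\,\psi(s/\rho)(u'-u),\qquad|s|\le\rho.$$
This arc lies in the triangle with vertices $v-\rho u$, $v$ and $v+\rho u'$. Its velocity is a convex combination of $u$ and $u'$. We obtain a smooth curve $\gamma$, with image $\Gamma$, such that
$$\tfrac1{\sqrt2}\le|\gamma'|\le1,\qquad\langle\gamma',e\rangle\ge\sigma,\qquad|\gamma''|\le\sqrt2/\rho,\qquad|\gamma^{(j)}|=O(w^{1-j})\quad(1\le j\le p+2).$$

Suppose that $x\in Q$ has $\operatorname{dist}(x,\Gamma)<r$ and is farther than $r$ from the tip. By (R3), at most two edges are at distance less than $w/2$ from $x$, and if there are two they are consecutive. Let $J$ be the smallest interval containing all $s$ with $|x-\gamma(s)|<r$. On $J$ the velocity is a convex combination of the directions of these edges, so its component along their bisector is at least $1/\sqrt2$. Hence $|J|\le2\sqrt2r$, and $|x-\gamma|<3r$ on $J$. It follows that on $J$
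$$\frac{d^2}{ds^2}\,\tfrac12|x-\gamma(s)|^2\ge\frac12-\frac{3\sqrt2\,r}{\rho}>\frac14 .$$
So $x$ has a unique nearest point $\pi(x)$ on $\Gamma$. It is not an endpoint, and thus $x-\pi(x)$ is normal to $\Gamma$. The implicit function theorem, applied after rescaling by $1/w$, shows that $\pi$ is smooth, with $\nabla^j\pi=O(w^{1-j})$ for $1\le j\le p$. The gradient of $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ at $x$ is $x-\pi(x)$.

**The function.** Fix a smooth $\chi_0$ with $0\le\chi_0'\le1$, such that $\chi_0'=1$ on $(-\infty,1/8]$ and $\chi_0=0$ on $[1/4,\infty)$. Let $\chi(t)=r^2\chi_0(t/r^2)$. Let $\zeta$ be a fixed smooth cutoff, rescaled so that it vanishes within $2r$ of the tip and equals $1$ beyond $3r$. Define
$$\lambda=\frac{r^2}{16\sqrt d},\qquad g(x)=\tfrac12\operatorname{dist}(x,\Gamma)^2-2\lambda z(x),\qquad F=\lambda z+\zeta\cdot\chi(g).$$

If $x\in Q$ and $\operatorname{dist}(x,\Gamma)\ge r$, then $g(x)\ge3r^2/8$, so $F=\lambda z$ near $x$. Elsewhere on the support of $\zeta$ we have $\nabla^jg=O(w^{2-j})$ for $0\le j\le p+1$. The chain rule gives $\nabla^jF=O(w^{2-j})$ on $Q$ for $2\le j\le p+1$. Therefore $f_P:=c\,w^{p-1}F$ belongs to $\mathcal F_p$ for a small constant $c$.

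Appending edges changes $\Gamma$ only within distance $\rho$ of those edges, and both the old and the new tip lie on them. Since $\rho+r<w/2$ and $3r<w/2$, this proves (b).

**No other stationary points.** Let $x\in Q$ be at distance at least $w/2$ from the tip, and put $\kappa=\chi'(g(x))\in[0,1]$. Then
$$\nabla F(x)=\lambda(1-2\kappa)\,e+\kappa\,(x-\pi(x)),$$
where the last term is absent if $\kappa=0$. If $\kappa<1$ then $g(x)>r^2/8$, that is,
$$\operatorname{dist}(x,\Gamma)^2>r^2/4+4\lambda z(x).\tag{5}$$
In that case $x\neq0$, since $0\in\Gamma$. We also have $z(x)\ge|x|/\sqrt d$ on $Q$. We now exhibit a feasible unit direction along which $F$ decreases at rate at least $\lambda\sigma/(3\sqrt d)$.

*Case 1: $\kappa=0$.* The direction $-x/|x|$ is feasible, and $\langle\nabla F(x),x\rangle=\lambda z(x)\ge\lambda|x|/\sqrt d$.

*Case 2: $\kappa>0$ and $x$ is interior to $Q$.* If $|1-2\kappa|\ge1/3$, the component of $\nabla F(x)$ along the tangent at $\pi(x)$ has size at least $\lambda\sigma/3$. Otherwise $1/3<\kappa<2/3$, and (5) gives $|\nabla F(x)|\ge r/6-\lambda/3\ge\lambda$.

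*Case 3: $\kappa>0$ and $x\in\partial Q$.* The point $\pi(x)$ is within $r$ of $\partial Q$, so it lies on the straight part of $E_0$ and equals $z(x)e$. All coordinates of $x$ are then smaller than $2r$, so $e$ is a feasible direction. If $\kappa=1$, then $\langle\nabla F(x),e\rangle=-\lambda$. If $\kappa<1$, we use $-x/|x|$ as in Case 1, because (5) gives
$$\langle\nabla F(x),x\rangle=\lambda(1-2\kappa)z(x)+\kappa\operatorname{dist}(x,\Gamma)^2\ge\lambda z(x).$$

Multiplying by $cw^{p-1}$ proves (a). ∎

Fix an algorithm and its seed. Let $X_P(t)$ be its position on $f_P$ after traveling a distance $t$, kept constant once the walk has ended. Locality and (b) give:
$$\text{if the edges appended to }P\text{ are at distance}\ge w\text{ from }X_P([0,t]),\text{ then }X_{P'}=X_P\text{ on }[0,t].\tag{6}$$

Our routes circle through six stations. Take a regular hexagon of side $1/20$ in $e^\perp$ with one vertex at $0$; this is possible because $d\ge3$. Let $B_0,B_1,\dots$ be the balls of $e^\perp$ of radius $1/400$ around its successive vertices. Indices are taken modulo $6$, and $B_0$ is centered at $0$. Let $H_j$ be the convex hull of $B_j\cup B_{j+1}$. Then
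$$\operatorname{dist}(H_{j-1},B_{j+1})>1/25,\qquad\operatorname{dist}(H_j,H_{j+3})>2/25.\tag{7}$$
For $y,y',y''$ in three successive stations we have $\langle y'-y,y''-y'\rangle>0$. So ascending edges that are vertical or lead to the next station always satisfy (R2). Finally, a point above a station with height in $[z_0,z_0+1/8]$ is within $1/4$ of $q_0$, and so lies in $[1/4,3/4]^d$.

### 6.2 A lower bound for randomized algorithms

We use independent random waypoints, in the spirit of the random paths used for discrete local search [Aar06].

For $1\le j\le K$ let $q_j=y_j+z_je$, where $y_j$ is uniform in $B_j$, $z_j$ is uniform in $z_0+\frac1{16K}[2j-1,2j]$, and all these variables are independent. Let $E_j=[q_{j-1},q_j]$, and let $P_j$ consist of $E_0,\dots,E_j$. Conditions (R1) and (R2) hold with $\sigma=1/(16K)$.

**Lemma 7.** For every fixed curve $X$ of length at most $2\sqrt d$,
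$$\sum_{j=2}^K\mathbb P\big(\operatorname{dist}(E_j,X)<w\big)=O(Kw^{d-2}).$$

*Proof.* Take $w$-nets of $X$ and of $[0,1]$, each of size $O(1/w)$. If $\operatorname{dist}(E_j,X)<w$, then $|(1-t)q_{j-1}+tq_j-x|<3w$ for some pair $(x,t)$ of net points.

Fix such a pair. Comparing heights leaves $O(1+Kw)$ possible indices $j$. For each of them, condition on the endpoint with the smaller coefficient. The other endpoint must fall in a given ball of radius $6w$, which has probability $O(w^{d-1}\min(1,Kw))$. So each of the $O(w^{-2})$ pairs contributes $O(Kw^d)$. ∎

*Proof of the lower bound in Theorem 2.* The edges $E_i$ and $E_j$ are independent when $j\ge i+2$. By Lemma 7, $P_K$ fails to be a route with probability $O(K^2w^{d-2})$.

Fix the seed. Put $\tau=1/100$, $N=\lfloor(K-1)/3\rfloor$ and $j_0=0$. We reveal the route in phases $i=1,\dots,N$. Using (7), choose by a fixed rule $j_i\in\{j_{i-1},j_{i-1}+3\}$ so that the horizontal position of $X_{P_{j_{i-1}}}((i-1)\tau)$ is at distance at least $1/25$ from $H_{j_i}$. If $P_{j_i}$ is not a route, stop the process. Otherwise call phase $i$ *bad* if some $E_l$ with $l\ge j_i+2$ is at distance less than $w$ from the curve $X_{P_{j_i}}([(i-1)\tau,i\tau])$.

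The event that phase $i$ takes place with $j_i=j$ is determined by $q_1,\dots,q_j$, and on that event so is this curve. The edges $E_l$ with $l\ge j+2$ are independent of these vertices. By Lemma 7, each phase is bad with probability $O(Kw^{d-2})$. Take $K=\lfloor\eta w^{-(d-2)/2}\rfloor$ for a small constant $\eta\le1$. Then, with probability at least $9/10$, $P_K$ is a route and no phase is bad.

On this event we claim that all edges $E_l$ with $l>j_i$ are at distance at least $w$ from $X_{P_{j_i}}([0,i\tau])$. This is clear for $i=0$. If it holds for $i-1$, then by (6) the walks on $P_{j_{i-1}}$ and $P_{j_i}$ agree up to time $(i-1)\tau$. During the next $\tau$ units the walk stays at distance at least $1/25-\tau>w$ from $E_{j_i+1}$, which lies above $H_{j_i}$. It avoids the later edges because phase $i$ is not bad. This proves the claim.

Since $j_N<K$, the claim and (6) show that $X_{P_K}([0,N\tau])$ is at distance at least $w$ from the tip. Define $w$ by $\varepsilon=c_0w^{(d+2p)/2}/16$, so that Lemma 6(a) applies.

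Now average over the seed as well. With probability at least $\frac23\cdot\frac9{10}$, $P_K$ is a route and the algorithm succeeds on $f_{P_K}$. So with probability at least $\frac35-\frac1{10}=\frac12$, it is a route and the travel exceeds $N\tau$. Some route therefore forces an expected travel of at least $N\tau/2=\Omega(\varepsilon^{-(d-2)/(d+2p)})$. ∎

### 6.3 A lower bound for deterministic algorithms

Against a deterministic algorithm we extend the route as the walk unfolds, as is done for queries in [Vav93] and [OPW26]. The tip flees from station to station. The difficulty is that it may never cross the walk's earlier trail, and the algorithm can lay that trail in advance as a wall. We pass such walls vertically, and use a potential to keep the tip from being enclosed.

*Proof of the lower bound in Theorem 1.* Let $\eta\le1/100$ be a small constant. The implicit constants below do not depend on it. Define $w$ by $\varepsilon=c_0w^{d+p-1}$, and put
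$$\sigma=w^{d-2},\qquad K=\lfloor\eta^2/\sigma\rfloor .$$
Then Lemma 6(a) applies. For small $\varepsilon$ we have $\sigma\le w\le\eta$ and $K\ge2$. For a finite set $Z$ and a point $q$, define
$$\Phi(Z,q)=\sum_{a\in Z:\ |z(a)-z(q)|<3w}\left(\frac w{|y(a)-y(q)|}\right)^{d-2}.$$
Let $A_1=2\sup_{v\in e^\perp}\mathbb E|y-v|^{-(d-2)}$, where $y$ is uniform in a station. This is finite because $e^\perp$ has dimension $d-1$.

**The invariants.** For $j=0,\dots,K$ we construct a route $P_j$ of width $w$ and slope $\sigma$. Its tip is $q_j=y_j+z_je$, with $y_j\in B_j$ and $z_j\le z_0+1/8$. We also construct a time $t_j$ and finite sets $Z_j$ and $W_j$ such that:

* **(I1)** Every point of $P_{j-1}$ and of $X_{P_j}([0,t_j])$ is within $w$ of $Z_j\cup W_j$.
* **(I2)** $\Phi(Z_j,q_j)\le A_1\eta$.
* **(I3)** $|W_j|\le2\eta/w$, and every point of $W_j$ is at horizontal distance at least $1/100$ from $q_j$.

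Round $0$ adds the edge $E_0$ to the empty line $P_{-1}$, and sets $t_0=0$, $Z_0=\{0\}$ and $W_0=\emptyset$.

In round $j\ge1$, let $Z_j$ be the union of $Z_{j-1}\cup W_{j-1}$ with a $w$-net, of size $O(1/w)$, of the one or two edges added in round $j-1$. The sets $Z_j$ increase, and $|Z_j|=O(K/w)$.

**Choosing the height.** Call a height *crowded* if it differs by less than $3w$ from the heights of more than $\eta/\sigma$ points of $Z_j$. The crowded heights form a bounded open set. If $z_{j-1}+\sigma$ is not crowded, let $z_j=z_{j-1}+\sigma$. Otherwise let $z_j$ be the least uncrowded height that is at least $z_{j-1}+\sigma+w$.

Every height in the skipped interval $[z_{j-1}+\sigma,z_j)$ is within $4w$ of the heights of more than $\eta/\sigma$ points of $Z_j$. The same holds for the intervals skipped earlier, since the sets increase. These intervals are disjoint, so their total length is at most $8w|Z_j|\sigma/\eta=O(\eta)$. For small $\eta$ we get
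$$z_j\le z_0+K\sigma+O(\eta)\le z_0+1/8 .$$

**Choosing the horizontal position.** For $y_j\in B_j$, append a *ramp* from $q_{j-1}$ to $y_j+(z_{j-1}+\sigma)e$. If $z_j>z_{j-1}+\sigma$, also append a vertical *riser* from there to $q_j$. Draw $y_j$ uniformly, and consider three bad events.

1. *The ramp is at distance less than $2w$ from some $a\in Z_{j-1}\cup W_{j-1}$.* As $\sigma\le w$, this requires $|z(a)-z_{j-1}|<3w$. Put $s=|y(a)-y_{j-1}|$. If $s\ge4w$, then $y_j$ must lie in a cone with apex $y_{j-1}$ and angle $O(w/s)$. This has probability $O((w/s)^{d-2})$, a bound which is trivial for $s<4w$. By (I2) and (I3), and because $d\ge3$, the total probability is
$$O\big(\Phi(Z_{j-1}\cup W_{j-1},q_{j-1})\big)=O\Big(\eta+\frac\eta w\,w^{d-2}\Big)=O(\eta).$$

2. *The riser is at distance less than $2w$ from $Z_{j-1}\cup W_{j-1}$.* This has probability $O(|Z_j|w^{d-1})=O(\eta^2)$.

3. *Invariant (I2) fails.* Since $z_j$ is not crowded, $\mathbb E\,\Phi(Z_j,q_j)\le(\eta/\sigma)\,w^{d-2}A_1/2=A_1\eta/2$. By Markov's inequality this event has probability at most $1/2$.

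For small $\eta$, some $y_j$ avoids all three events. Fix it, and call the resulting line $P_j$.

**$P_j$ is a route.** The ramp rises by $\sigma$ and has length between $w$ and $1$. A riser has length at least $w$. So (R1) holds, and (R2) was noted in Section 6.1.

For (R3), invariant (I1) for round $j-1$ and our choice of $y_j$ show that the new edges are at distance at least $w$ from $P_{j-2}$. It remains to compare them with the edges of round $j-1$. The new riser is far from those edges by (7). The new ramp is consecutive to the last of them. If there were two, the first lies at least $w$ below the new ramp. This proves (R3).

In the same way, (I1) shows that the new edges are at distance at least $w$ from $X_{P_{j-1}}([0,t_{j-1}])$. By (6), the walk up to time $t_{j-1}$ is unchanged.

**Letting the algorithm walk.** If $X_{P_j}(t_{j-1})$ is at horizontal distance at least $1/50$ from $q_j$, set $t_j=t_{j-1}+\eta$. Let $W_j$ be a $w$-net of $X_{P_j}([t_{j-1},t_j])$ made of at most $2\eta/w$ of its points. Otherwise set $t_j=t_{j-1}$ and $W_j=\emptyset$. In both cases (I1) and (I3) hold, and $X_{P_j}([0,t_j])$ is at distance at least $w$ from $q_j$.

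Successive tips are more than $1/25$ apart horizontally, so time advances in at least one of any two successive rounds. Hence $t_K\ge\eta\lfloor K/2\rfloor$. By Lemma 6(a), the algorithm must travel more than $t_K$ on $f_{P_K}$, and
$$t_K=\Omega(w^{-(d-2)})=\Omega\big(\varepsilon^{-\frac{d-2}{d+p-1}}\big).\qquad∎$$

## 7 Discussion

Theorems 1 and 2 determine both travel exponents for all $d\ge2$ and $p\ge1$. We leave three questions open.

1. Is the logarithm in Theorem 2 necessary for $d\ge3$? It enters through the sum over scales in (4), and through the nested tours of Lemma 5.
2. What is the trade-off between travel and queries? For $p=1$, the mesh of cut and flow should be $\varepsilon^{2/(d+1)}$ to save queries and $\varepsilon^{1/d}$ to save travel. We do not know whether a single algorithm can be optimal for both costs when $d\ge3$.
3. How much time does a team of $k$ unit-speed walkers need, if they share their observations? This is the counterpart of the parallel model of [BM20]. Cuts and sweeps are easily divided among walkers, while our descents and fences are sequential.

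## References

[Aar06] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

[Ald83] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

[BM20] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[GBR21] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22(68), 2021.

[HZ23] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[Kau68] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[Mat95] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.

[OPW26] W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

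[SB26] Y. Sun and C. Bao. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252. For the deterministic case see arXiv:2612.44190.

[Vav93] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[ZSS26] H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
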